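# THE SIZE OF ALIGNED ADMISSIBLE SETS IN LINEARLY CONSTRAINED OPTIMIZATION: A DIOPHANTINE APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frame-based direct search method may accept any decrease in the objective function if its frames are drawn from a discrete admissible set. Under linear constraints the frames must be aligned with the constraints, which a grid permits only for rational data. This paper determines how many points an admissible set needs when the data are arbitrary real numbers. The region is a convex body in $R^n$, the working set of constraints is fixed, and its normals span $R^n$. A frame is required about each point of the set, with steps of length between $h$ and a fixed multiple of $h$. Up to constant factors, the smallest such set has
$$h^{-n}\exp\big(\Theta(\log(1/h)/t(h))\big)$$
points. Here $t(h)$ is the least size of an integer polynomial in the normalized constraint data which takes a nonzero value of modulus at most $h$. Hence $h^{-n-o(1)}$ points always suffice, although the $o(1)$ term can vanish arbitrarily slowly. For almost every choice of $\ell\ge n+2$ normals the excess over $h^{-n}$ is $\exp(\Theta((\log 1/h)^{\tau/(\tau+1)}))$, where $\tau=(n-1)(\ell-n-1)$.

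**Key words.** derivative-free optimization, frame-based methods, admissible sets, degenerate constraints, Diophantine approximation, sums of dilates

**AMS subject classifications.** 90C56, 65K05, 11B30, 11J82

## 1. Introduction

This paper is concerned with the discrete sets on which simple descent methods for linearly constrained problems can operate. The underlying problem is
$$\min_{x\in\Omega}f(x),\qquad \Omega=\{x\in R^n: a_i^Tx+b_i\le0\ \ \forall i\},\tag{1.1}$$
with $f$ set to $+\infty$ outside $\Omega$. Simple descent means that any lower point may be accepted. To force termination at each frame size, the iterates are confined to a set which is finite in bounded regions.

In 1997 Torczon [18] gave a general convergence theory in which this set is a lattice. Lewis and Torczon [9] extended the theory to (1.1) by aligning the search directions with the constraints. They assume rational normals, so that the aligned directions lie in a lattice. Audet [2] showed that the integrality assumptions of pattern search cannot simply be dropped. Aligned directions for degenerate constraints are studied in [1]. Irrational normals can be handled by requiring sufficient descent [6], by approximating the directions on finer meshes [4], or by discarding trial points which are close to earlier ones [3].

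Price and Coope [14] replaced the lattice by an *admissible set*, which need have no arithmetic structure, and they allow irrational constraints. They do not exhibit an admissible set for such constraints. It is natural to ask how large one must be. A grid of spacing $h$ has about $h^{-n}$ points in a bounded region. On the other hand, each aligned frame creates new points which need aligned frames of their own, and it is not clear that this process ever closes.

It is shown here that the process can always be closed, and the least number of points is found for every real working set of full rank, up to constants in the exponent of the excess over $h^{-n}$. The answer is governed by how nearly the constraint data satisfy a polynomial equation with small integer coefficients.

The closest earlier work is in additive combinatorics. Laczkovich and Ruzsa [8] found that the number of homothetic copies of a pattern in a finite set depends on whether its cross ratios are algebraic. Konyagin and Łaba [7] found the same dichotomy for distance sets in polygonal norms. For transcendental $\lambda$, Conlon and Lim [5] proved that $|A+\lambda A|\ge e^{c\sqrt{\log|A|}}|A|$, which matches a construction in [7]. That bound is the same for every transcendental $\lambda$. An admissible set must also be spread evenly at the scale $h$, and this is why finer properties of the data enter.

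Three ideas are borrowed. The size of a polynomial is measured much as in Tao's rational complexity [16], and a pigeonhole argument on sets of polynomial values is taken from the same paper. The construction is a finite version of Meyer's cut-and-project sets [10]. The lower bound uses an entropy form of the minimizing argument of Petridis [13]. In [16], dilation by a polynomial of size $t$ in $k$ numbers costs a factor $t^{k+1}$. In the setting needed here, Lemma 6.1 reduces this to $t$, which makes the upper and lower bounds agree.

Section 2 defines the admissible sets, and section 3 shows how an algorithm uses them. The main theorem is stated in section 4. Its upper and lower bounds are proved in sections 5 and 6, and section 7 contains concluding remarks.

## 2. Aligned frames and admissible sets

From now on $n\ge2$, and $\Omega$ is any compact convex subset of $R^n$ with nonempty interior. The working set consists of nonzero, pairwise nonparallel normals $a_1,\dots,a_\ell$ which span $R^n$. There are two cases of interest. In one, $\Omega$ is a polytope and every constraint is in the working set. In the other, $\Omega$ is the part of a polytope near a vertex and the working set holds the constraints active there.

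A set of directions is *aligned* [14] if it contains generators for each cone defined by a subset of the working constraints. An *edge line* is a line which is the intersection of $n-1$ of the hyperplanes $a_i^\perp$. Let $D$ contain one nonzero vector from each edge line.

A set is aligned if and only if it contains a positive multiple of every member of $\pm D$. Indeed, an edge line is a face of the cone defined by its $n-1$ constraints, so both of its directions are needed. Conversely, each cone is a union of closed cells of the hyperplane arrangement, and the extreme rays of these cells lie on edge lines.

Each $a_i^\perp$ is spanned by edge lines. A grid which contains aligned frames therefore has a basis in which all normals are rational up to scaling.

In [14] an admissible set must contain a frame about *every* feasible center. With exact alignment this is impossible once the frames are small. Near the middle of a facet, an aligned frame contains a feasible point with the same residual as its center, and a finite set has only finitely many residuals. Frames are therefore required here only about points of the set. Their step lengths may also vary within a fixed ratio $K>1$, whereas [14] repeats the same vectors.

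**Definition 2.1.** A finite set $\mathcal G\subset\Omega$ is *$h$-admissible* if

A1: for each $x\in\mathcal G$ and $v\in\pm D$ there is an $\alpha$ with $h\le\alpha\|v\|\le Kh$ such that $x+\alpha v\in\mathcal G$ or $x+\alpha v\notin\Omega$; and

A2: every point of $\Omega$ is within $Kh$ of $\mathcal G$.

The points $x+\alpha v$ in A1 form an aligned frame about $x$. The least cardinality of an $h$-admissible set is denoted by $N(h)$.

The letters $c$ and $C$ denote positive constants whose values may change from line to line. They may depend on the normals, $\Omega$, and $K$, but not on $h$. Throughout, $L=\log(1/h)$. For sets, $X+Y$ is the set of sums and $\lambda X$ is the dilate.

## 3. The algorithm template

Lemma 5.1 shows that for every $h\le1$ each feasible point lies in an $h$-admissible set. The following method is thus well defined.

**Algorithm Template F.**

1. Choose $x\in\Omega$ and $0<h\le1$. Set $m=1$.
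2. Replace $x$ by any feasible point which is not higher. Choose an $h$-admissible set $\mathcal G$ containing $x$.
3. Form a frame about $x$ as in A1. If one of its points is lower than $x$, move there and repeat this step.
4. Set $z^{(m)}=x$. Increment $m$, halve $h$, and go to step 2.

**Theorem 3.1.** *Let $\Omega$ be the polytope in (1.1), with every constraint in the working set. Then step 3 forms at most $|\mathcal G|$ frames for each $m$. If $f$ is strictly differentiable at a cluster point $z$ of $\{z^{(m)}\}$, then $\nabla f(z)^Tv\ge0$ for every feasible direction $v$ at $z$.*

*Proof.* Step 3 never revisits a point of $\mathcal G$. The rest follows the argument of [14]. Pass to a subsequence converging to $z$, and let $v\in\pm D$ be a feasible direction at $z$. For large $m$ the frame point $z^{(m)}+\alpha^{(m)}v$ is feasible, and so it is not lower than $z^{(m)}$. Dividing by $\alpha^{(m)}\to0$ gives $\nabla f(z)^Tv\ge0$. These vectors $v$ generate the cone of feasible directions at $z$. □

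## 4. The main results

**4.1. The data of a working set.** Number the normals so that $a_1,\dots,a_n$ is a basis, and write
$$a_i=\sum_{j=1}^n m_{ij}a_j,\qquad i=n+1,\dots,\ell .$$
Form a graph on $\{1,\dots,\ell\}$ by joining $i$ to $j$ whenever $m_{ij}\ne0$. Its connected components are called *blocks*. Rescaling the normals does not alter the edge lines, so we may arrange that $m_{ij}=1$ on a spanning forest. The *data* $\mu$ of a block is the list of its nonzero $m_{ij}$, together with the number $1/2$.

The *size* of an integer polynomial $p$ is the least integer $t\ge1$ such that $\deg p\le t$ and the moduli of its coefficients sum to at most $2^t$. Let $t_\mu(h)$ be the least size of a polynomial satisfying $0<|p(\mu)|\le h$. Define
$$t(h)=\min_\mu t_\mu(h),\qquad \Lambda(h)=\frac{\log(1/h)}{t(h)},\tag{4.1}$$
where the minimum is over the blocks.

For a fixed block, let $B_t$ be the set of values $p(\mu)$ of polynomials of size at most $t$. Then $B_t\pm B_t\subseteq B_{t+1}$, and a product of members of $B_t$ and $B_u$ lies in $B_{t+u}$.

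**Lemma 4.1.** *Let $\tau$ be the transcendence degree of $Q(\mu)$ over $Q$. For large $t$ and small $h$,*

(a) $ct^{\tau+1}\le\log|B_t|\le Ct^{\tau+1}$;

(b) $t_\mu(h)\le2L$, *and the members of $B_{t_\mu(h)}$ have modulus at most $h^{-C}$;*

(c) $t_\mu(h)\le CL^{1/(\tau+1)}$, *and $t_\mu(h)\to\infty$ as $h\to0$.*

*Proof.* Choose a transcendence basis $\theta$ from $\mu$. For large $t$, the polynomials in $\theta$ of degree at most $t$ with integer coefficients in $[0,2^{t/2}]$ have size at most $t$. Their values are distinct, which gives the lower bound in (a).

Next fix a basis of $Q(\mu)$ over $Q(\theta)$ containing $1$. Let $q\in Z[\theta]$ be a common denominator for the matrices of multiplication by the members of $\mu$. If $p$ has size at most $t$, then the coordinates of $q^tp(\mu)$ are integer polynomials in $\theta$, with degrees at most $Ct$ and coefficients of modulus at most $C^t$. Counting these gives the upper bound.

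Part (b) holds because $(1/2)^t\in B_t$ and the members of $B_t$ have modulus at most $C^t$.

For (c), put $t=t_\mu(h)-2$. Distinct members of $B_t$ differ by more than $h$, so $\log|B_t|\le CL$ by (b). Now apply (a). The last claim holds because each $B_t$ is finite. □

**Theorem 4.2.** *For the region, working set, and ratio $K$ of section 2, and for all sufficiently small $h$,*
$$c\,h^{-n}e^{c\Lambda(h)}\le N(h)\le h^{-n}e^{C\Lambda(h)}.$$
*The upper bound is met by a set containing any prescribed point of $\Omega$.*

Since $\Lambda(h)\ge1/2$, the theorem implies that the choices of basis and forest affect $\Lambda$ by at most a constant factor.

**4.2. Special cases.** The following result of Mikhailov [11] is used; its one-variable case is due to Nesterenko [12]. For almost every $\theta\in R^\tau$ there is a $C$ such that $\log|p(\theta)|\ge-Ct^{\tau+1}$ for every nonzero integer polynomial $p$ of size $t$.

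**Corollary 4.3.** *The following hold as $h\to0$.*

(i) *In every case $N(h)=h^{-n-o(1)}$.*

(ii) *If all data are algebraic, then $N(h)=\Theta(h^{-n})$. If some block has transcendence degree $\tau\ge1$, then $\log(h^nN(h))\ge cL^{\tau/(\tau+1)}$.*

(iii) *For almost every choice of $\ell\ge n+2$ normals,*
$$\log(h^nN(h))=\Theta\big(L^{\tau/(\tau+1)}\big),\qquad\tau=(n-1)(\ell-n-1).$$

(iv) *For every positive function $\omega(h)\to0$ there are four normals in $R^2$ for which $N(h)\ge h^{-2-\omega(h)}$ along a sequence $h\to0$.*

*Proof.* Part (i) and the second half of (ii) follow from Lemma 4.1(c). For algebraic data, Liouville's inequality bounds the moduli of the nonzero members of $B_t$ below by $C^{-t}$. Hence $\Lambda$ is bounded.

In (iii) the graph is complete bipartite, and $\tau$ of its edges lie outside a spanning tree. By Fubini's theorem their entries $\theta$ satisfy Mikhailov's inequality for almost all normals. If $p$ has size $t$, then $2^tp(\mu)$ is an integer polynomial in $\theta$ of size at most $2t$. Thus $t(h)\ge cL^{1/(\tau+1)}$, which matches Lemma 4.1(c).

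For (iv) take the normals $(1,0)$, $(0,1)$, $(1,1)$, and $(1,\lambda)$, where $\lambda=\sum_i2^{-k_i}$ for increasing positive integers $k_i$. The fractional part of $2^{k_i}\lambda$ is positive and at most $h_i=2^{k_i-k_{i+1}+1}$. Hence $t(h_i)\le k_i+1$. Choose each $k_{i+1}$ so large that $\Lambda(h_i)\ge i$ and $\Lambda(h_i)\ge i\,\omega(h_i)\log(1/h_i)$, and apply Theorem 4.2. □

For example, at a generic vertex in $R^3$ where five facets meet, the smallest admissible set has $h^{-3}\exp(\Theta((\log1/h)^{2/3}))$ points.

## 5. Constructing small admissible sets

The construction has two stages. The first closes up the frames, given sets of coefficients which are dense enough. The second chooses those sets so that their sums overlap as much as possible.

**5.1. Closing the frames.** A point is written as $\sum_{d\in D}y_dd$, and a step along $d$ changes $y_d$. The difficulty is that the coefficients can drift without bound while the point stays in $\Omega$. They are kept bounded by exchanges which favor the most recently used directions.

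**Lemma 5.1.** *There are constants $C_0\ge1$ and $\sigma\in(0,1/2]$ with the following property. Let $0<h\le1$. For each $d\in D$, let $P_d$ be a finite set of reals which contains $0$ and has a member within $\sigma h$ of every point of $[-C_0,C_0]$. Then each point of $\Omega$ lies in an $h$-admissible set with at most $C\,\big|\sum_{d\in D}P_dd\big|$ members.*

*Proof.* Translate the prescribed point to the origin. There is a constant $C_1$ such that if $\sum y_dd\in\Omega$, and $|y_d|\le1$ for all $d$ outside some basis drawn from $D$, then $|y_d|\le C_1$ for all $d$.

Only finitely many nonzero coefficients $\beta$ occur when members of $D$ are expanded in bases drawn from $D$. Choose a finite set $T$ of reals such that, for each such $\beta$ and each $|y|\le C_1$, some $q\in T$ satisfies $|y+q\beta|\le1$. Let $S_1$ consist of $0$ and all the products $q\beta$. Let $S_\nu$ be the sum of $\nu$ copies of $S_1$, with $S_0=\{0\}$. None of these sets depends on $h$. Put
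$$C_0=C_1+\max_{q\in T}|q|+K/\min_{d\in D}\|d\|,$$
increased to $1$ if necessary.

Given an ordering of $D$, let $\nu(d)$ be the dimension of the span of the predecessors of $d$. The vectors which lie outside the span of their predecessors form a basis $\mathcal B$. Let $\mathcal G$ be the set of points of $\Omega$ which can be written as $\sum y_dd$ so that, for some ordering,

R1: $|y_d|\le1$ for all $d\notin\mathcal B$; and

R2: $y_d\in P_d+S_{\nu(d)}$ for all $d$.

Then $|\mathcal G|\le|S_n|^{|D|}\,|\sum P_dd|$.

For any basis $\mathcal B\subseteq D$, the set $\mathcal G$ contains every point of $\Omega$ in $\sum_{b\in\mathcal B}P_bb$. In particular it contains the origin. By convexity, a ball of radius $h$ centered in $\Omega$ contains a ball of radius $ch$ lying in $\Omega$. Hence A2 holds if $\sigma$ is small enough.

To verify A1, take $x\in\mathcal G$ and $v=\pm d$, and move $d$ to the front of the ordering. No other vector loses a predecessor, so $\nu(b)$ does not decrease for $b\ne d$. If $d\in\mathcal B$, then the basis is unchanged and the coefficients are left alone.

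If $d\notin\mathcal B$, write $d=\sum_{b\in\mathcal B}\beta_bb$. Let $e$ be the last member of $\mathcal B$ with $\beta_e\ne0$. Now $e$ lies in the span of its new predecessors, so the new basis is obtained by exchanging $e$ for $d$. Choose $q\in T$ with $|y_e+q\beta_e|\le1$. Subtract $q$ from $y_d$, and add $q\beta_b$ to $y_b$ for each $b\in\mathcal B$. This leaves $x$ unchanged and restores R1. Any $b\in\mathcal B$ whose coefficient has changed either equals $e$ or precedes it. Hence $d$ is not in the span of the old predecessors of $b$, and $\nu(b)$ has increased. Thus R2 holds for every vector other than $d$.

In either case, finish by replacing $y_d$ with a member of $P_d$ of the form $y_d\pm\alpha$, where $h\le\alpha\|d\|\le Kh$. One exists provided $2\sigma\|d\|\le K-1$. Now R1 and R2 both hold, so $x+\alpha v$ belongs to $\mathcal G$ if it belongs to $\Omega$. □

Arithmetic progressions $P_d$ already give an explicit admissible set with $O(h^{-|D|})$ points.

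**5.2. Choosing the coefficients.**

**Lemma 5.2.** *Let $\mu$ be the data of a block, and fix $p_1,\dots,p_J\in Z[\mu]$. For small $h$ there is a finite set $P$ which contains $0$, has a member within $\sigma h$ of every point of $[-C_0,C_0]$, and satisfies*
$$|p_1P+\dots+p_JP|\le h^{-1}e^{C\Lambda(h)}.$$

*Proof.* First a set of vectors is found which grows little when combined with the $p_i$. It is then projected at random onto the line.

Put $t_1=\lfloor t_\mu(h)/4\rfloor$, so that $L/t_1\le C\Lambda$. For a positive integer $k$ define
$$Q(t,\rho)=\{b\in B_t^k:\|b\|_\infty\le\rho\},\qquad M_t=\max_{\rho\ge h}\frac{|Q(t,\rho)|}{\rho^2}.$$
By Lemma 4.1(b) there is a constant $C_2$ such that $|B_{t_1}|^k\ge h^{-C_2}$ implies $M_{t_1}\ge h^{-3}$. Take the least $k$ with $|B_{t_1}|^k\ge h^{-C_2}$. Since $|B_{t_1}|\ge2^{t_1}$, we have $k\le C\Lambda$. Parts (a) and (c) of Lemma 4.1 give $k\log|B_{2t_1}|\le Ck\log|B_{t_1}|\le CL$. Hence
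$$h^{-3}\le M_{t_1}\le M_{2t_1}\le h^{-C}.$$

Fix an integer $u\ge1$ such that $\sum_ip_i(B_t-B_t)\subseteq B_{t+u}$ for all $t$, and put $C_3=2+2\sum|p_i|$. By the pigeonhole principle there is a $t$ with $t_1\le t\le2t_1-u$ and
$$\Gamma:=M_{t+u}/M_t\le e^{C\Lambda}.$$
Let $\rho$ attain $M_t$. Write $Q=Q(t,\rho)$ and $Q^+=Q(t+u,C_3\rho)$. Then $|Q|=M_t\rho^2\ge1/h$.

Every nonzero member of $Q^+$ has norm greater than $h$. Summing over the shells $2^{-i-1}C_3\rho<\|b\|_\infty\le2^{-i}C_3\rho$ therefore gives
$$\sum_{0\ne b\in Q^+}\frac1{\|b\|_\infty}\le4C_3M_{t+u}\,\rho=\frac{4C_3\Gamma|Q|}{\rho}.\tag{5.1}$$

Let $w$ be uniformly distributed on $[-1,1]^k$, and define $\phi(b)=(h|Q|/\rho)\,w^Tb$. The probability that $|w^Tb|\le r$ is at most $r/\|b\|_\infty$. By (5.1), the expected number of nonzero $b\in Q^+$ with $|\phi(b)|\le y$ is at most $4C_3\Gamma y/h$. Markov's inequality yields a $w$ for which both
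$$|\{b\in Q^+:|\phi(b)|\le h\}|\le C\Gamma,\tag{5.2}$$
$$|\{b\in Q^+:|\phi(b)|\le C_3\}|\le C\Gamma/h.\tag{5.3}$$

On $Q$ we have $|\phi|\le kh|Q|$, and $kh|Q|\ge1$. So at least $1/(3kh)$ members of $Q$ are mapped into one interval of length $1$. Since $Q-Q\subseteq Q^+$, inequality (5.2) shows that at most $C\Gamma$ of them are mapped into any interval of length $h$. Hence there is a set $Y\subseteq\phi(Q)$ of diameter at most $1$, with gaps of at least $h$, such that $|Y|\ge c/(k\Gamma h)$.

The remaining holes are filled by Ruzsa's covering argument. Choose a maximal set $S\subset[-C_0,C_0]$ containing $0$ such that the sets $s+Y+[0,\sigma h]$, $s\in S$, are disjoint. Comparing lengths gives $|S|\le Ck\Gamma$. By maximality, every point of $[-C_0,C_0]$ is within $\sigma h$ of
$$P=S+Y-Y.$$
As $\phi$ is linear, each member of $\sum p_i(Y-Y)$ is the image of a vector counted in (5.3). Therefore $|\sum p_iP|\le|S|^J\,C\Gamma/h\le h^{-1}e^{C\Lambda}$. □

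*Proof of the upper bound in Theorem 4.2.* Use the coordinates $x_j=a_j^Tx$, $j\le n$. The normals in a block involve only that block's coordinates. Any $n-1$ independent normals contain a basis for every block but one. Hence each edge line lies in the coordinate subspace of a single block, and it is spanned by a vector of cofactors with entries in that block's ring $Z[\mu]$. Take these vectors as $D$.

For each block apply Lemma 5.2 to the list of all entries of its vectors $d$, and use the resulting set as $P_d$ for these vectors. Each coordinate of $\sum P_dd$ then takes at most $h^{-1}e^{C\Lambda}$ values. Lemma 5.1 completes the proof. □

## 6. The lower bound

A small admissible set will yield a well separated set $A\subset R$ for which every $A+\mu_iA$ is small. In contrast, $A+\eta A$ is as large as possible when $\eta$ is tiny and nonzero. These facts are shown to conflict if $\eta$ is a polynomial of small size in the data.

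**6.1. Dilation by a polynomial.** All random variables here are real and finitely supported. Shannon entropy is denoted by $H$ and mutual information by $I$. For independent $X$, $Y$, and $Z$ we use $H(X+Y)\ge H(X)$, the identity $I(X;X+Y)=H(X+Y)-H(Y)$, and the Kaimanovich–Vershik inequality
$$H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X).\tag{6.1}$$

**Lemma 6.1.** *Let $\mu$ be a finite list of nonzero reals. Let $\mathcal E$ be the set formed by $\pm1$ and all $\pm\mu_i^{\pm1}$, and put $s=|\mathcal E|$. Let $\eta=p(\mu)$, where $p$ has size $t$. Suppose that $A\subset R$ is finite, $|A|\ge2$, and*
$$|A+\eta A|=|A|^2,\qquad|A+\lambda A|\le|A|^{1+\epsilon}\quad\forall\lambda\in\mathcal E.$$
*Then $\epsilon\ge c/t$, where $c$ depends only on $s$.*

*Proof.* Note that $\epsilon>0$ and $\eta\ne0$. For independent $X$ and $Y$ define
$$\Psi(X,Y)=\frac1s\sum_{\lambda\in\mathcal E}H(X+\lambda Y),\qquad\bar H(X,Y)=\frac{H(X)+H(Y)}2 .$$
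Let $\kappa$ be the infimum of $\Psi/\bar H$ over pairs supported on $A$ with $\bar H>0$. Uniform distributions show that $\kappa\le1+\epsilon$. The defect $\delta=\Psi-\kappa\bar H$ is nonnegative for every pair supported on $A$.

The first step is to show that defects are subadditive. Let $X,Y,U,V$ be independent, with $X$ and $Y$ supported on $A$, and let $\gamma\ne0$. We claim that
$$\delta(U+\gamma X,V+\gamma Y)\le\delta(U,V)+\delta(X,Y).\tag{6.2}$$
Put $Z=(U+\gamma X,V+\gamma Y)$. The variable $U+\lambda V+\gamma(X+\lambda Y)$ is a function of $Z$, so
$$H\big(U+\lambda V+\gamma(X+\lambda Y)\big)-H(U+\lambda V)\le H(X+\lambda Y)-H(X+\lambda Y\mid Z).$$
Given $Z$, the variables $X$ and $Y$ are still independent and supported on $A$. Hence the average over $\lambda$ of the last entropy is at least $\kappa\,(H(X|Z)+H(Y|Z))/2$. Moreover
$$H(X|Z)=H(X)-H(U+\gamma X)+H(U),$$
and likewise for $Y$. Averaging over $\lambda$ proves (6.2).

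The second step bounds the entropy of long sums. For a finite multiset $\mathcal C$ of nonzero reals, let $\mathcal CX=\sum_{\gamma\in\mathcal C}\gamma X_\gamma$, where the $X_\gamma$ are independent copies of $X$. Let $\mathcal F$ contain each member of $\mathcal E$ twice. Let $\mathcal F^j$ be the multiset of products of $j$ members of $\mathcal F$, with $\mathcal F^0=\{1\}$.

Fix $X$ and $Y$ supported on $A$, with $\bar H(X,Y)>0$, such that
$$\delta(X,Y)\le\epsilon\,(2s)^{-(2t+3)}\bar H(X,Y).$$
For $0\le j\le2t+3$ put $U=\mathcal F^jX$, $V=\mathcal F^jY$, and $H_j=\bar H(U,V)$. Repeated use of (6.2) gives $\delta(U,V)\le\epsilon H_0\le\epsilon H_j$, and so $\Psi(U,V)\le(1+2\epsilon)H_j$. Each term $H(U+\lambda V)$ is at least $H_j$. Therefore
$$H(U+\lambda V)\le(1+2s\epsilon)H_j\qquad\forall\lambda\in\mathcal E.$$
In particular, $H(U)$ and $H(V)$ are both within $2s\epsilon H_j$ of $H_j$. By (6.1),
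$$H(\mathcal FV)\le H(U)+\sum_{\lambda\in\mathcal F}\big(H(U+\lambda V)-H(U)\big)\le(1+10s^2\epsilon)H_j .$$
The same bound holds for $\mathcal FU$, because $H(V+\lambda U)=H(U+\lambda^{-1}V)$. Hence
$$H_{2t+3}\le(1+10s^2\epsilon)^{2t+3}H_0.\tag{6.3}$$

The last step uses $\eta$ to bound $H_{2t+3}$ from below. Write $\eta=\gamma_1+\dots+\gamma_r$, where $r\le2^t$ and each $\pm\gamma_i$ is a monomial in $\mu$ of degree at most $t$. Put $M=2^{t+2}$. Let $X',X''$ be copies of $X$, and let each of $\Sigma_1,\dots,\Sigma_r$ be a sum of $M$ copies of $X$, all copies being independent. Define
$$W=X'+\sum_i\gamma_i\Sigma_i .$$
Every signed monomial of degree at most $t$ occurs at least $2^{2t+3}\ge rM+1$ times in $\mathcal F^{2t+3}$. Hence $H(W)\le H(\mathcal F^{2t+3}X)$.

Since $|A+\eta A|=|A|^2$,
$$2H(X)=H(X'+\eta X'')\le H(W+\eta X'')=H(W)+I(X'';W+\eta X'').$$
Now $W+\eta X''$ is a function of $X'$ and the variables $\Sigma_i+X''$, and these are conditionally independent given $X''$. The mutual information is thus at most
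$$\sum_iI(X'';\Sigma_i+X'')=r\big(H(\Sigma_1+X'')-H(\Sigma_1)\big).$$
By (6.1), each further copy of $X$ adds no more entropy to a sum than the previous one did. So the right-hand side is at most $(r/M)H(\Sigma_1)\le H(W)/4$. It follows that $H(\mathcal F^{2t+3}X)\ge\frac85H(X)$.

The same argument applies to $Y$, giving $H_{2t+3}\ge\frac85H_0$. Comparison with (6.3) proves the lemma. □

**6.2. From frames to sums of dilates.** The following standard results on finite nonempty sets of reals are needed [15, 17]. The Plünnecke–Ruzsa inequalities state that
$$|Y|\,|X\pm Z|\le|X\pm Y|\,|Y\pm Z|\tag{6.4}$$
for every choice of signs, and that $|X+X|\le\Gamma|X|$ implies $|X+X+X|\le\Gamma^3|X|$.

The Balog–Szemerédi–Gowers theorem [17, Theorem 2.29] concerns a set $E\subseteq X\times Y$ with $|E|\ge|X||Y|/\Gamma$, where $\Gamma\ge2$. Suppose that $x+y$ takes at most $\Gamma\sqrt{|X||Y|}$ values on $E$. Then there are subsets $X'\subseteq X$ and $Y'\subseteq Y$, each of relative size at least $\Gamma^{-C}$, with $|X'+Y'|\le\Gamma^C\sqrt{|X||Y|}$. Here $C$ is absolute.

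*Proof of the lower bound in Theorem 4.2.* Let $\mathcal G$ be $h$-admissible. Put $R=1/h$ and $\Delta=\max\{2,h^n|\mathcal G|\}$. Condition A2 gives $|\mathcal G|\ge cR^n$, so it is enough to prove that $\log\Delta\ge cL/t_\mu(h)$ for each block. This is clear for a block with no edges, whose data are rational. Fix a block with an edge.

Write $x\lesssim y$ to mean $x\le\Delta^Cy$. For sets, write $X\sim Y$ if $|X|,|Y|\gtrsim R$ and $|X\pm Y|\lesssim R$. By (6.4) it suffices to check one sign, and the relation is transitive along chains of bounded length. It is also preserved when both sets are dilated by the same nonzero factor.

First it is shown that the normals take few values. Choose a point $x_0$ and a constant $\rho>0$ such that
$$U=x_0+\sum_{d\in D}[0,\rho]\,d$$
lies in the interior of $\Omega$. Every point of $U$ lies on a translate of $[0,\rho]d$ contained in $U$, for each $d\in D$. For small $h$, condition A1 therefore shows that the line in direction $d$ through any point of $\mathcal G\cap U$ contains at least $cR$ points of $\mathcal G\cap U$.

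Each $a_i^\perp$ contains $n-1$ independent members of $D$. Thus any value taken by $a_i^Tx$ on $\mathcal G\cap U$ is taken at least $(cR)^{n-1}$ times. Consequently
$$|\{a_i^Tx:x\in\mathcal G\cap U\}|\lesssim R,\qquad i=1,\dots,\ell.\tag{6.5}$$

By A2 there is a set $\mathcal G_0\subseteq\mathcal G\cap U$ of at least $cR^n$ points which are pairwise at least $h$ apart. Call a subset of $\mathcal G_0$ *large* if its size is $\gtrsim R^n$. As before, let $x_j=a_j^Tx$. Suppose that $\mathcal G'$ is large, and that $j\ne j'$ are neighbors of some $i>n$. Fixing the other $n-2$ coordinates and using (6.5) gives the following property.

(∗) There is a set of $\gtrsim R^2$ pairs $(x_j,x_{j'})$, arising from points of $\mathcal G'$, on which $m_{ij}x_j+m_{ij'}x_{j'}$ takes $\lesssim R$ values.

Every $j\le n$ in the block occurs in such a triple $i,j,j'$, because no two normals are parallel.

Next the coordinates of the block are treated in turn, starting with $\mathcal G'=\mathcal G_0$. For coordinate $j$, call a value of $x_j$ *popular* if it occurs in $\mathcal G'$ at least half as often as the average value does. The points with popular values make up at least half of $\mathcal G'$. Apply (∗) to these points, and then apply the Balog–Szemerédi–Gowers theorem and (6.4). This yields a set $A_j$ of popular values with $A_j\sim A_j$. Retain only the points with $x_j\in A_j$. Each popular value occurs $\gtrsim R^{n-1}$ times, so the new $\mathcal G'$ is still large.

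Now apply (∗) to the final set $\mathcal G'$. Some value $z$ is taken on $\gtrsim R$ of the pairs. Hence $m_{ij}A_j$ and $z-m_{ij'}A_{j'}$ have a common subset of size $\gtrsim R$. Using this subset as $Y$ in (6.4) gives
$$m_{ij}A_j\sim m_{ij'}A_{j'}.$$
For each $i>n$ in the block, let $A_i=m_{ij}A_j$ for one neighbor $j$. Then $A_i\sim m_{ij}A_j$ on every edge.

Fix $j\le n$ in the block. The entries on the spanning tree equal $1$, so all the sets of the block are related to $A_j$. It follows that $A_j\sim\lambda A_j$ for every entry $\lambda$ of the block. This also holds for $\lambda=1/2$, because the dilate $2A_j$ is contained in $A_j+A_j$. It therefore holds for every $\lambda$ in the set $\mathcal E$ of Lemma 6.1.

Finally, let $C_4$ be the length of the range of $x_j$ on $\Omega$. At most $CR^{n-1}$ points of $\mathcal G_0$ have $x_j$ in any given interval of length $2C_4h$. Since $\mathcal G'$ is large, $A_j$ has a subset $A$ with $|A|\gtrsim R$ whose members are more than $C_4h$ apart. For some constant $C_5$ we have
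$$|A|\ge\Delta^{-C_5}R,\qquad|A+\lambda A|\le\Delta^{C_5}|A|\quad\forall\lambda\in\mathcal E.$$
If $\Delta^{C_5}\ge R^{1/2}$, then $\log\Delta\ge cL$ and there is nothing more to prove. Otherwise $|A|\ge R^{1/2}$, and the growth hypothesis of Lemma 6.1 holds with $\epsilon=2C_5(\log\Delta)/L$.

Let $\eta=p(\mu)$, where $p$ has size $t_\mu(h)$ and $0<|\eta|\le h$. The set $\eta A$ has diameter at most $C_4h$, so $|A+\eta A|=|A|^2$. Lemma 6.1 gives $\epsilon\ge c/t_\mu(h)$, as required. □

## 7. Concluding remarks

Simple descent with exactly aligned frames is possible for arbitrary real constraints, provided the step lengths may vary by some fixed ratio, however close to $1$. For a fixed working set of full rank, the number of points needed exceeds $h^{-n}$ by a factor whose logarithm has the order of $\log(1/h)/t(h)$, up to an additive constant. Algebraic data cost only a constant factor, even when no aligned grid exists. The most expensive data are those which come very close to satisfying a simple polynomial equation without satisfying it.

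Theorem 4.2 bounds the size of the admissible set, and hence the number of descent steps at each frame size. It is not a lower bound on the number of steps an algorithm actually takes. The construction assumes exact arithmetic, and Lemma 5.2 involves a random choice. No claim of practical efficiency is made.

The working sets in [14] vary with the frame center and contain all constraints whose residuals are below a fixed tolerance. For a polytope, the upper bound computed from all the constraints applies to any such rule. The lower bound computed from the constraints active at any one vertex also applies, because its proof uses only a neighborhood of one interior point. These two bounds need not agree, and the exact order for varying working sets is not determined here.
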